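# A Tale of Two Courts: Symmetry and Two-Dimensional Instruments Generically Identify the Marginal Treatment Effect with Misclassification

Claude

*Autonomous unpublished manuscript*

**Abstract:** I give conditions under which the marginal treatment effect (MTE) is point identified from one misclassified treatment indicator whose errors may depend on the instrument and on the potential outcomes. The true and the observed treatment follow separate threshold-crossing rules. The instruments move the two propensity scores over an open set that meets the diagonal in a segment. Treatment gains are distributed symmetrically over the two latent indices, as when a trial court and an appeals court are equally well informed. Under regularity conditions and an explicit rank condition, which holds generically in smooth models, the true propensity score and the MTE are identified at every margin on that segment. The outcome may be binary, and no covariates, validation data or sensitivity parameters are used. Symmetry is generically refutable. The rank condition cannot be dropped, but it can be replaced by knowledge of the true propensity score at two nearby margins on the segment.

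## 1 Introduction

The treatment recorded in a dataset is often not the treatment that was received. In judge designs, the researcher may see only the trial ruling, while the defendant serves the sentence that survives appeal. Possebom (2021) documents that these errors depend on the instrument, because stricter judges are reversed more often. He shows that the local instrumental variable estimand then equals the marginal treatment effect (MTE) times an unknown function, the ratio between the slopes of the true and the mismeasured propensity scores. Both the level and the shape of the MTE are lost. He bounds the MTE by confining this ratio to a known interval $[1/c,c]$. His application calibrates $c$ on final rulings, which most researchers do not have.

In this paper, I show when the unknown function can be recovered from the misclassified data themselves. I drop the restrictions on the sign and size of the ratio and rely on three other conditions.

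First, the trial ruling also follows a threshold-crossing rule, with its own latent index and its own threshold.

Second, judges vary in two dimensions: equally strict judges differ in how often their defendants are finally punished. For some judges, whom the researcher cannot name, reversals in the two directions cancel out. Possebom notes that misclassification can destroy index sufficiency. Here, that failure supplies the identifying variation.

Third, the two courts' assessments of a case are symmetric. This holds if both read the same file with noise of the same kind. The courts may apply different standards, and their disagreements may be related to the potential outcomes.

The argument runs as follows. Mean outcomes sort judges into groups with a common final punishment rate, without revealing that rate. Differences in differences across groups then reveal how treatment gains are distributed over the two assessments, up to an unknown relabeling of one coordinate. Under the correct labels, this distribution is symmetric about the diagonal. I locate its axis of symmetry with quantities that no smooth relabeling can change.

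The main result (Theorem 1) point identifies the true propensity score and the MTE under regularity conditions and a rank condition. It covers every margin at which some judge has no net reversals. Theorem 2 shows that, in smooth models, the rank condition holds generically and generic violations of symmetry are detected by the misclassified data.

I also study what happens without the rank condition. Knowing the final punishment rates of two suitably close judges is then enough, with no smoothness (Proposition 2). If gains have a smooth nonzero density on a square along the diagonal, local identification can fail only when that density is Archimedean on part of the square (Proposition 3). An Archimedean example shows that it can fail. Two extensions allow the appeals court to be better informed. One uses a weaker symmetry and a different rank condition. The other replaces symmetry with full support, completeness and gains that depend only on the final assessment.

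This work belongs to the literature on endogenous, misclassified treatments. Ura (2018) and Tommasi and Zhang (2024) bound local average treatment effects. Possebom (2021), Acerenza (2024) and Ban, Kédagni and Acerenza (2026) bound the MTE. The last paper also extends its bounds to instrument-dependent errors and discusses parametric identification.

Point identification has been obtained from other kinds of information. Calvi, Lewbel and Tommasi (2022) use two treatment measures, Yanagi (2019) uses an additional excluded variable, and DiTraglia and García-Jimeno (2019) restrict higher moments. Nguimkeu, Denteh and Tchernis (2019), building on Poirier (1980), use a parametric two-threshold model. The closest result is that of Kasahara and Shimotsu (2022), who allow errors to depend on the instrument. They require non-differential errors and a covariate excluded from the misclassification probability. Theorem 1 requires neither and allows continuous selection on gains, but it needs richer instruments.

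Two tools are borrowed. Taking cross differences in several thresholds is due to Lee and Salanié (2018), whose thresholds are known or recovered from treatment probabilities. Here, the probability of the observed treatment does not involve the second threshold. Detecting symmetries through curvature and its derivatives is classical in differential geometry (Olver, 1995).

Section 2 states the model and the assumptions. Section 3 contains the identification results, Section 4 the extensions, and Section 5 the conclusion. Proofs are in Appendix A and examples in Appendix B.

## 2 Econometric Framework

The model is

$$Y=Y_1D+Y_0(1-D),\tag{1}$$

$$D=\mathbf 1\{U\le P_D(Z)\},\tag{2}$$

$$T=\mathbf 1\{V\le P_T(Z)\}.\tag{3}$$

The researcher observes the outcome $Y$, the misclassified treatment $T$ (trial ruling) and the instrument $Z$. She does not observe the true treatment $D$ (final ruling). The latent indices $V$ and $U$ are the trial and final assessments of the case. The instrument takes values in a path-connected set $\mathcal Z\subset\mathbb R^M$, and every nonempty relatively open subset of $\mathcal Z$ has positive probability.

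Equations (1) and (2) are the selection model of Heckman and Vytlacil (2005). Possebom (2021) does not impose Equation (3), although several of his examples take this form. A *structure* consists of $P_D$, $P_T$ and the distribution of $(Y_0,Y_1,U,V)$.

**Assumption 1.** $Z$ is independent of $(Y_0,Y_1,U,V)$.

**Assumption 2.** $U$ and $V$ are each uniform on $(0,1)$, and $\mathbb E|Y_0|+\mathbb E|Y_1|<\infty$.

Uniformity is a normalization of continuous indices. It makes $P_D$ and $P_T$ the true and the mismeasured propensity scores.

The MTE is $k(u)=\mathbb E[Y_1-Y_0\mid U=u]$. As a function of the instrument, it is $\theta(z)=k(P_D(z))$. Define

$$\mathcal S=\{(P_T(z),P_D(z)):z\in\mathcal Z\},\qquad \mathcal P=P_D(\mathcal Z),\qquad \mathcal P_0=\{p:(p,p)\in\mathcal S\}.$$

I write points of $\mathcal S$ as $(t,p)$. The *gain measure* is the finite signed measure

$$\gamma(A\times B)=\mathbb E\big[(Y_1-Y_0)\mathbf 1\{V\in A,\ U\in B\}\big],$$

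and $|\gamma|$ is its total variation measure.

**Assumption 3.** The functions $P_D,P_T:\mathcal Z\to(0,1)$ are continuous, and every level set of $P_D$ is connected. The set $\mathcal S$ is open, and $\mathcal P_0$ is a nonempty interval.

Assumption 3 requires two-dimensional variation, but $\mathcal S$ may be an arbitrarily thin band around a short piece of the diagonal. No coordinate of $Z$ has to be excluded from either threshold. If the MTE is everywhere positive or everywhere negative, no judge characteristics are needed at all: with a continuum of judges, $Z$ can be the pair formed by a judge's trial punishment rate and mean outcome.

**Assumption 4.** The function $k$ does not vanish almost everywhere on any open subinterval of $\mathcal P$, and $|\gamma|(O)>0$ for every nonempty open set $O\subset\mathcal S$.

Assumption 4 is a relevance condition. It lets the MTE change sign. It rules out $V=U$, so the two courts must sometimes rank cases differently.

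**Assumption 5.** $\gamma(A\times B)=\gamma(B\times A)$ for all Borel sets $A,B\subset(0,1)$.

Assumption 5 is the main identifying restriction. Let $\xi$ describe a case. It may have any dimension and may be arbitrarily related to $(Y_0,Y_1)$. Assumption 5 holds if $V$ and $U$ are independent and identically distributed given $(\xi,Y_0,Y_1)$. This is a signal model of decision makers, as in Chan, Gentzkow and Yu (2022), with equal skill and an unspecified noise distribution. Misclassification is then generally differential, and its rate varies with the instrument.

The last assumption needs some notation. Let $\delta$ be a smooth (infinitely differentiable) function on $\mathcal S$, and let subscripts denote partial derivatives. Where $\delta\ne0$, set

$$r=\frac{(\log|\delta|)_{tp}}{\delta},\qquad R=\Big(r,\ \frac{r_t\,r_p}{\delta},\ \frac{r_{tp}}{\delta}\Big).\tag{4}$$

Up to a constant factor, $r$ is the curvature of the metric $\delta\,dt\,dp$.

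The vector $R$ does not depend on how the axes are labeled. If $f$ and $g$ are smooth with nonzero derivatives, then

$$\hat\delta(x,y)=\delta(f(x),g(y))f'(x)g'(y)\quad\text{implies}\quad \hat R(x,y)=R(f(x),g(y)).\tag{5}$$

Indeed, the chain rule multiplies each numerator in (4) by $f'g'$, which cancels against the denominator.

Call a point *regular* for $\delta$ if one of the following holds:

- $\delta\neq0$ and the $3\times2$ Jacobian of $R$ has rank two;
- $\delta=0$ and $\delta_t\ne0$.

**Assumption 6.** On $\mathcal S$, the gain measure has a smooth density $\delta$. For a dense set of $p\in\mathcal P$, every point $(t,p)\in\mathcal S$ with $t\neq p$ is regular for $\delta$.

This is the rank condition. I impose it only on the true structure, so competing structures need not be smooth.

## 3 Point Identification of the MTE with a Misclassified Treatment

Two structures are *observationally equivalent* if they generate the same distribution of $(Y,T,Z)$. Tildes denote a competing structure. I say that a structure is *identified* within a class if every observationally equivalent structure in that class satisfies

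$$\tilde P_D(z)=P_D(z)\quad\text{whenever }P_D(z)\in\mathcal P_0 .$$

In that case $\tilde k=k$ almost everywhere on $\mathcal P_0$, because $k(p)$ is the derivative of $\mathbb E[Y\mid P_D(Z)=p]$. Local average treatment effects between margins in $\mathcal P_0$ are identified as well.

My arguments use only $\mathbb E[T\mid Z]$, $\mathbb E[Y\mid Z]$ and $\mathbb E[YT\mid Z]$. They rest on the following notion. A continuous, strictly monotone function $\varphi:\mathcal P\to(0,1)$ is a *mirror* of a signed measure $\nu$ if its *axis* $\{(\varphi(p),p):p\in\mathcal P\}\cap\mathcal S$ is nonempty and

$$\nu(\varphi(A)\times B)=\nu(\varphi(B)\times A)\tag{6}$$

for all compact intervals $A,B\subset\mathcal P$ such that both rectangles lie in $\mathcal S$. Under Assumptions 3 and 5, the identity is a mirror of $\gamma$.

**Proposition 1 (What the data reveal).** *Let two observationally equivalent structures satisfy Assumptions 1–4. Then $\tilde P_D=\varphi\circ P_D$ for a continuous, strictly monotone $\varphi$. For every compact rectangle $A\times B\subset\mathcal S$,*

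$$\gamma(A\times B)=\sigma\,\tilde\gamma(A\times\varphi(B)),\tag{7}$$

*where $\sigma=1$ if $\varphi$ is increasing and $\sigma=-1$ otherwise. If the competing structure also satisfies Assumption 5, then $\varphi$ is a mirror of $\gamma$.*

**Proof.** The level sets of $P_D$ are recovered from $\mathbb E[Y\mid Z]$, and (7) is a difference in differences of $\mathbb E[YT\mid Z]$. See Appendix A.1. ∎

Two-dimensional variation alone leaves infinitely many functions $\varphi$ compatible with the data (Example B.3). With symmetry, the question becomes whether $\gamma$ has a second mirror.

**Theorem 1 (Point identification).** *A structure that satisfies Assumptions 1–6 is identified within the class of structures that satisfy Assumptions 1–5.*

**Proof.** A mirror preserves $R$, so the Jacobian of $R$ loses rank along its axis. Assumption 6 then forces the axis onto the diagonal. A continuation argument shows that $\varphi$ is the identity on all of $\mathcal P_0$. See Appendix A.2. ∎

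Theorem 1 needs no assumption on the direction in which the instrument moves $P_D$. The sign of the MTE is therefore identified along with its magnitude. When the propensity scores are differentiable, so is the slope ratio that Possebom (2021) bounds by $c$, at the margins in $\mathcal P_0$.

The argument also gives a construction. Where $k$ is smooth and nonzero, the mean outcome $m=\mathbb E[Y\mid Z]$ is a smooth local label for $P_D$. In this label, the density of gains is the observable function

$$\frac{\partial^2}{\partial t\,\partial m}\,\mathbb E\big[YT\mid P_T(Z)=t,\ \mathbb E[Y\mid Z]=m\big].$$

By (5), it yields the same $R$ as the true density. Take a margin $p\in\mathcal P_0$ in the dense set of Assumption 6 with $\delta(p,p)\ne0$. Among judges at this margin, exactly one trial punishment rate $t$ gives a point that is not regular. That rate is their common final punishment rate.

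The next result shows that Assumption 6 is mild and that Assumption 5 has empirical content. Let $\mathcal Q_{\rm sym}$ be the space of polynomials of degree at most five in $t+p$ and $tp$. Let $\mathcal Q$ be the space of polynomials of degree at most five in $t$ and $p$. Both have dimension 21 and carry Lebesgue measure. The notion of genericity is that of Hunt, Sauer and Yorke (1992).

**Theorem 2 (Genericity and refutability).** *Fix an open set $\mathcal S\subset(0,1)^2$ and any smooth function $\delta_0$ on it. Consider structures with support $\mathcal S$ whose gain density on $\mathcal S$ is $\delta_0+q$.*

*(a) For almost every $q\in\mathcal Q_{\rm sym}$, every such structure that satisfies Assumptions 1–5 also satisfies Assumption 6, and is therefore identified.*

*(b) For almost every $q\in\mathcal Q$, no such structure that satisfies Assumptions 1–4 is observationally equivalent to a structure that satisfies Assumptions 1–5.*

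**Proof.** Failure of regularity imposes two independent equations on the derivatives of $\delta$. Generically, it therefore does not occur along a given line. See Appendix A.3. ∎

Part (a) covers binary outcomes. For example, let $(V,U)$ have any smooth symmetric density $f$ that is bounded away from zero. Let $Y_0$ and $Y_1$ be binary with conditional means $1/4$ and $1/2+q/f$ given $(V,U)$. Then $\delta=f/4+q$. Under Assumptions 1–3, this structure is identified for almost every small $q\in\mathcal Q_{\rm sym}$.

A small amount of outside information can replace both smoothness and the rank condition.

**Proposition 2 (Two validated judges).** *Suppose that $P_D$ is known at two instrument values, where it equals $a<b$, and that $I=[a,b]$ satisfies $I\times I\subset\mathcal S$. Under Assumptions 1–5, the structure is identified among those that satisfy these assumptions and match the two values. If $P_D(z)\in I$, then $P_D(z)$ is the unique $x\in I$ that solves*

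$$|\gamma|([a,x]\times I)=|\gamma|(I\times[a,P_D(z)]).\tag{8}$$

**Proof.** By Assumption 5, $x=P_D(z)$ solves (8). By Assumption 4, the left side is strictly increasing in $x$, so the solution is unique.

A competing structure gives a mirror $\varphi$ that fixes $a$ and $b$. By (6), the homeomorphism $(t,p)\mapsto(\varphi(p),\varphi^{-1}(t))$ of $I\times I$ preserves $\gamma$, and hence $|\gamma|$. So $\varphi(P_D(z))$ also solves (8), and $\varphi$ is the identity on $I$. Lemma A.1 extends this to $\mathcal P_0$. ∎

The right side of (8) can be computed without knowing $P_D(z)$, since total variation does not depend on labels. Write $n(t,p)=\mathbb E[YT\mid P_T(Z)=t,P_D(Z)=p]$. If $\gamma$ has one sign on $I\times I$, then (8) becomes

$$n(x,b)-n(x,a)-n(a,b)=n(b,p)-n(a,p)-n(b,a),\qquad p=P_D(z).$$

The second argument of $n$ only selects a group of judges, and the data reveal these groups. No derivatives appear.

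To describe what can go wrong without validation, call $\delta$ *Archimedean* on a square $B\times B$ if

$$\delta(t,p)=h\big(\psi(t)+\psi(p)\big)\,\psi'(t)\,\psi'(p)$$

there, for some function $h$ and some continuously differentiable $\psi$ with $\psi'\ne0$. Densities of Archimedean copulas have this form.

**Proposition 3 (Local identification).** *Suppose Assumptions 1–5 hold. Let $N$ be an open interval such that $N\times N\subset\mathcal S$ and $\gamma$ has a twice continuously differentiable density $\delta$ without zeros on $N\times N$. Suppose that $\delta$ is not Archimedean on $B\times B$ for any open interval $B\subset N$. Then there is $\varepsilon>0$ such that the structure is identified among those that satisfy Assumptions 1–5 and $\sup_z|\tilde P_D(z)-P_D(z)|<\varepsilon$.*

**Proof.** Mirrors that approach the identity produce a differential equation for $\delta$, whose solutions are Archimedean on some square. See Appendix A.4. ∎

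Example B.2 gives a continuum of observationally equivalent Archimedean structures that satisfy Assumptions 1–5 and have different MTE functions. Assumption 6 therefore cannot be deleted from Theorem 1. The normal selection model is not an exception: Example B.1 shows that it is identified once the direction of $P_D$ is known.

## 4 Extensions: Unequally Informed Courts

An appeals court may know more than the trial court, so that only its assessment predicts gains. Assumption 5 then usually fails. The first extension weakens symmetry to the quasi-symmetry of Caussinus (1965).

**Assumption 7.** The gain measure has a density $w(p)\,s(t,p)$, where $s$ is continuous, positive and symmetric on $(0,1)^2$.

Assumption 7 holds if $\mathbb E[Y_1-Y_0\mid V,U]=k(U)$ and $(V,U)$ has a continuous, positive and symmetric density.

**Proposition 4 (Quasi-symmetry).** *Suppose Assumptions 1–4 and 7 hold, $s$ is smooth on $\mathcal S$, and the regularity requirement of Assumption 6 holds for $(\log s)_{tp}$ in place of $\delta$. Then the structure is identified within the class that satisfies Assumptions 1–4 and 7.*

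**Proof.** The factor $w$ cancels from cross differences of logarithms, and the argument for Theorem 1 applies to what remains. See Appendix A.5. ∎

This rank condition is also generic. Multiplying $s$ by $\exp(\int_0^t\int_0^p q)$, with $q\in\mathcal Q_{\rm sym}$, preserves its symmetry and adds $q$ to $(\log s)_{tp}$. Appendix A.3 then applies. The Gaussian copula, however, does not satisfy it.

The second extension uses no symmetry, but it needs full support.

**Assumption 8.** $\mathbb E[Y_1-Y_0\mid V,U]=k(U)$, $k\neq0$ almost everywhere, and $\mathcal S=(0,1)^2$.

**Proposition 5 (No symmetry).** *Suppose Assumptions 1–4 and 8 hold. Suppose also that $\mathbb E[g(U)\mid V]=0$ implies $g=0$ almost everywhere, for every integrable $g$. Then every observationally equivalent structure that satisfies Assumptions 1–4 and 8 has $\tilde P_D=P_D$ or $\tilde P_D=1-P_D$.*

**Proof.** The data reveal the distribution of $V$ at each margin of $U$. Only one weighting of these distributions makes $V$ uniform. See Appendix A.6. ∎

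The second case exchanges the names of the two treatments, and a single sign restriction removes it. The completeness condition is of the type used by Newey and Powell (2003). It holds if, before normalization, the trial index is the final index plus independent noise whose characteristic function has no zeros. This is a version of the new-evidence model in Possebom (2021, Example D.1).

## 5 Conclusion

Instrument-dependent misclassification multiplies the MTE by an unknown function. I have shown that this function is generically identified when both rulings follow threshold rules, judges vary in two dimensions, and gains are distributed smoothly and symmetrically over the two assessments. The result covers the margins at which some judge has no net reversals, and it allows binary outcomes and differential errors.

These are identification results only. They do not cover designs in which the two propensity scores move along a single curve. Symmetry can be refuted by the data but cannot be confirmed. The construction behind Theorem 1 involves high-order derivatives, so the derivative-free equations (6) and (8) are better starting points for estimation. Inference with finitely many judges remains open.

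# Appendix

## A Proofs of the main results

### A.1 Proof of Proposition 1

Define

$$K(p)=\mathbb E[Y_0]+\int_0^pk(u)\,du,\qquad n(t,p)=\mathbb E[Y_0\mathbf 1\{V\le t\}]+\gamma\big((0,t]\times(0,p]\big).$$

By Equations (1)–(3) and Assumptions 1 and 2,

$$\mathbb E[T\mid Z=z]=P_T(z),\quad \mathbb E[Y\mid Z=z]=K(P_D(z)),\quad \mathbb E[YT\mid Z=z]=n(P_T(z),P_D(z)).$$

Since $U$ and $V$ have no atoms, $\gamma$ gives no mass to horizontal or vertical lines, and the three right sides are continuous in $z$. They therefore agree across the two structures at every $z\in\mathcal Z$.

Fix $p\in\mathcal P$. The set $\{z:P_D(z)=p\}$ is connected, so its image under $\tilde P_D$ is an interval. On this interval $\tilde K$ equals the constant $K(p)$. By Assumption 4, the interval is a single point, which I call $\varphi(p)$. Exchanging the roles of the structures shows that $\varphi$ is injective.

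Given $p<p'$ in $\mathcal P$, take a path in $\mathcal Z$ that joins the two level sets. Its image under $(P_D,\tilde P_D)$ is compact, and it is the graph of $\varphi$ over an interval containing $[p,p']$. A function with a compact graph is continuous. Hence $\varphi$ is continuous on the open interval $\mathcal P$ and, being injective, strictly monotone.

It follows that $n(t,p)=\tilde n(t,\varphi(p))$ on $\mathcal S$. Taking the difference in differences over the four corners of $A\times B$ gives (7).

If $\tilde\gamma$ is symmetric and both rectangles in (6) lie in $\mathcal S$, then

$$\gamma(\varphi(A)\times B)=\sigma\tilde\gamma(\varphi(A)\times\varphi(B))=\sigma\tilde\gamma(\varphi(B)\times\varphi(A))=\gamma(\varphi(B)\times A).$$

Finally, Assumption 3 for the competing structure gives a $z$ with $P_T(z)=\tilde P_D(z)=\varphi(P_D(z))$. So the axis of $\varphi$ is nonempty. ∎

### A.2 Proof of Theorem 1

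In the two lemmas, $\mathcal S$ satisfies Assumption 3, and $\nu$ is either $\gamma$ or a measure with a continuous density on $\mathcal S$.

**Lemma A.1 (Continuation).** *Suppose the identity is a mirror of $\nu$, and $|\nu|$ is positive on every nonempty open subset of $\mathcal S$. If a mirror $\varphi$ of $\nu$ is the identity on an open subinterval of $\mathcal P_0$, then it is the identity on $\mathcal P_0$.*

**Proof.** The function $\varphi$ is increasing. Let $(a,b)\subset\mathcal P_0$ be a maximal open interval on which it is the identity. If $(a,b)\ne\mathcal P_0$, one endpoint lies in $\mathcal P_0$. Suppose it is $b$; the other case is analogous. By continuity, $\varphi(b)=b$.

Choose an open interval $N\ni b$ with $N\times N\subset\mathcal S$. Choose $b'>b$ with $b',\varphi(b')\in N$, and a nondegenerate compact interval $A\subset N\cap(a,b)$. For all compact intervals $J\subset[b,b']$ and $A'\subset A$,

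$$\nu(\varphi(J)\times A')=\nu(\varphi(A')\times J)=\nu(A'\times J)=\nu(J\times A').$$

Finite signed measures on a rectangle are determined by their values on subrectangles. So the homeomorphism $(x,y)\mapsto(\varphi(x),y)$ carries $\nu$ on $[b,b']\times A$ to $\nu$ on the image, and it does the same for $|\nu|$. Thus

$$|\nu|([b,\varphi(x)]\times A)=|\nu|([b,x]\times A)\qquad\text{for }x\in[b,b'].$$

The function $x\mapsto|\nu|([b,x]\times A)$ is strictly increasing for $x\geq b$ in $N$. Hence $\varphi(x)=x$ on $[b,b']$, which contradicts maximality. ∎

**Lemma A.2 (Points on an axis).** *Let $\nu$ have a smooth density $\delta$ on $\mathcal S$, and let $\varphi$ be a mirror of $\nu$. Let $B$ be an open interval with $(\varphi(p),p)\in\mathcal S$ for all $p\in B$.*

*(a) Suppose $\delta(\varphi(p_0),p_0)\ne0$ for some $p_0\in B$. Then there is an open interval $B_0\ni p_0$ on which $\varphi$ is smooth with $\varphi'\ne0$, and*

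$$\hat\delta(x,y)=\delta(\varphi(x),y)\,\varphi'(x)$$

*is symmetric on $B_0\times B_0$. No point $(\varphi(p),p)$ with $p\in B_0$ is regular.*

*(b) In all cases, $B$ contains an open interval over which no point of the axis is regular.*

**Proof.** (a) Take $C=[p_1,p_2]$ with $p_0$ in its interior $B_0$, small enough that $\varphi(C)\times C\subset\mathcal S$ and $\delta$ has no zeros there. Apply (6) to $[p_1,x]$ and $C$:

$$\sigma\int_{\varphi(p_1)}^{\varphi(x)}\Big(\int_C\delta(t,p)\,dp\Big)dt=\int_{p_1}^x\Big(\int_{\varphi(C)}\delta(t,p)\,dt\Big)dp .$$

Both inner integrals are smooth and have no zeros. By the inverse function theorem, $\varphi$ is smooth on $B_0$ with $\varphi'\ne0$.

For compact intervals $A,A'\subset B_0$, the integral of $\hat\delta$ over $A\times A'$ is $\sigma\nu(\varphi(A)\times A')$. By (6), $\hat\delta$ is symmetric. The formulas in (4) treat the two arguments alike, so $\hat R(x,y)=\hat R(y,x)$. The two columns of the Jacobian of $\hat R$ therefore coincide when $x=y$. By (5), $\hat R(x,y)=R(\varphi(x),y)$, so the Jacobian of $R$ has rank at most one at $(\varphi(x),x)$.

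(b) If (a) does not apply, then $\delta(\varphi(p),p)=0$ for all $p\in B$. Suppose that one of these points is regular. Then $\delta_t$ has a constant strict sign on $\varphi(C)\times C\subset\mathcal S$ for some nondegenerate compact interval $C\subset B$. For $x,y\in C$, the mean value theorem shows that

$$\delta(\varphi(x),y)=\delta(\varphi(x),y)-\delta(\varphi(y),y)$$

has the sign of $\delta_t\cdot(\varphi(x)-\varphi(y))$. For disjoint nondegenerate compact intervals $A,A'\subset C$, the numbers $\nu(\varphi(A)\times A')$ and $\nu(\varphi(A')\times A)$ then have strictly opposite signs. This contradicts (6), so no point of the axis over $B$ is regular. ∎

I now prove Theorem 1. By Proposition 1, a competing structure has $\tilde P_D=\varphi\circ P_D$ for a mirror $\varphi$ of $\gamma$. The axis is nonempty and $\mathcal S$ is open. So there is an open interval $B$ with $(\varphi(p),p)\in\mathcal S$ for all $p\in B$.

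Suppose that $\varphi(p)\ne p$ somewhere in $B$, and shrink $B$ so that this holds throughout. By Assumption 6, $(\varphi(p),p)$ is regular for a dense set of $p\in B$. This contradicts Lemma A.2(b).

Hence $\varphi$ is the identity on $B$, and in particular $B\subset\mathcal P_0$. By Assumptions 4 and 5, Lemma A.1 applies, and $\varphi$ is the identity on $\mathcal P_0$. ∎

### A.3 Proof of Theorem 2

Regularity at a point depends only on the vector $j\delta\in\mathbb R^{21}$ of partial derivatives of $\delta$ of order at most five.

*Step 1: the vectors that are not regular lie in three submanifolds of codimension two.*

Where $\delta=0$, they lie in $M_1=\{\delta=\delta_t=0\}$.

Where $\delta\ne0$, we have $r=\delta_{tp}/\delta^2-\delta_t\delta_p/\delta^3$. For $i+l\le3$, it follows that

$$\partial_t^i\partial_p^l r=\delta^{-2}\,\partial_t^{i+1}\partial_p^{l+1}\delta+(\text{terms in derivatives of }\delta\text{ of order at most }i+l+1).$$

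This system is triangular. So the derivatives of $r$ of order at most three can replace the mixed derivatives of $\delta$ as coordinates on $\{\delta\ne0\}$. In particular, $M_2=\{\delta\ne0,\ r_t=r_p=0\}$ has codimension two.

Let $J_2$ and $J_3$ be the Jacobian determinants of $r$ with the second and third components of $R$. Direct differentiation gives

$$\delta J_2=r_t^2\,r_{pp}-r_p^2\,r_{tt}+r_tr_p\,(r_p\delta_t-r_t\delta_p)/\delta,$$

$$\delta J_3=r_t\,r_{tpp}-r_p\,r_{ttp}+r_{tp}\,(r_p\delta_t-r_t\delta_p)/\delta .$$

Suppose $(r_t,r_p)\ne0$. Then $J_2$ has a nonzero gradient in $(r_{tt},r_{pp})$, which do not enter $J_3$. Likewise, $J_3$ has a nonzero gradient in $(r_{ttp},r_{tpp})$, which do not enter $J_2$. So

$$M_3=\{\delta\neq0,\ (r_t,r_p)\ne0,\ J_2=J_3=0\}$$

has codimension two. Rank below two implies $J_2=J_3=0$, so every vector that is not regular lies in $M_1\cup M_2\cup M_3$.

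*Step 2: part (a).* Fix a rational $p$. Consider the smooth map

$$(t,q)\mapsto j(\delta_0+q)(t,p)\qquad\text{on }\{t\ne p:(t,p)\in\mathcal S\}\times\mathcal Q_{\rm sym}.$$

Off the diagonal, $(t+p,tp)$ is a local coordinate system, because its Jacobian determinant is $t-p$. Hence $q\mapsto jq(t,p)$ maps $\mathcal Q_{\rm sym}$ onto $\mathbb R^{21}$, and the displayed map is a submersion.

The preimage of each $M_i$ is therefore empty or a manifold of dimension $1+21-2=20$. Its projection to the 21-dimensional space $\mathcal Q_{\rm sym}$ has measure zero. Take the union over $i$ and over rational $p$. For $q$ outside this null set, every point of $\mathcal S$ with $t\ne p$ and $p$ rational is regular. This gives Assumption 6, and Theorem 1 applies.

*Step 3: part (b).* The map $q\mapsto jq(t,p)$ sends $\mathcal Q$ onto $\mathbb R^{21}$ at every point, including those on the diagonal. By the argument of Step 2, for almost every $q\in\mathcal Q$, all points of $\mathcal S$ with rational $p$ are regular. By Lemma A.2(b), $\gamma$ then has no mirror. By Proposition 1, no structure that satisfies Assumptions 1–5 is observationally equivalent. ∎

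### A.4 Proof of Proposition 3

Suppose the conclusion fails. Then there are mirrors $\varphi_n$ of $\gamma$ that converge uniformly to the identity and differ from it on $\mathcal P_0$. Fix $[a,b]\subset N$ with $a<b$, and set

$$\varepsilon_n=\max_{x\in[a,b]}|\varphi_n(x)-x|,\qquad v_n(x)=\frac{\varphi_n(x)-x}{\varepsilon_n}.$$

By Lemma A.1, $\varepsilon_n>0$.

Let $G(t,p)=\int_a^t\int_a^p\delta$. This function is symmetric, and $G(a,\cdot)=0$. For large $n$, $\varphi_n$ is increasing and maps $[a,b]$ into a fixed compact subset of $N$. Applying (6) to $[a,x]$ and $[a,y]$ gives

$$G(\varphi_n(x),y)-G(\varphi_n(a),y)=G(\varphi_n(y),x)-G(\varphi_n(a),x).$$

Expand each term in its first argument and divide by $\varepsilon_n$. Uniformly in $x,y\in[a,b]$,

$$G_t(x,y)v_n(x)-G_t(a,y)v_n(a)=G_t(y,x)v_n(y)-G_t(a,x)v_n(a)+O(\varepsilon_n).\tag{A.1}$$

Pass to a subsequence along which $v_n(a)$ and $v_n(b)$ converge. Set $y=b$ in (A.1), and note that $G_t(x,b)=\int_a^b\delta(x,p)\,dp$ has no zeros. Solving for $v_n(x)$ shows that $v_n$ converges uniformly to a continuously differentiable function $v$ with $\max|v|=1$.

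Take limits in (A.1) and differentiate once in $x$ and once in $y$. Since $\delta$ is symmetric,

$$\partial_x\big[\delta(x,y)v(x)\big]=\partial_y\big[\delta(x,y)v(y)\big].$$

Let $B$ be an open interval on which $v\neq0$, and choose $\psi$ with $\psi'=1/v$ on $B$. The function $H(x,y)=\delta(x,y)v(x)v(y)$ satisfies $v(x)H_x=v(y)H_y$. In the coordinates $(\psi(x),\psi(y))$, its two partial derivatives are therefore equal on a square. So $H=h(\psi(x)+\psi(y))$ for some $h$. Then $\delta$ is Archimedean on $B\times B$, a contradiction. ∎

### A.5 Proof of Proposition 4

Let $\varphi$ be given by Proposition 1, and fix a nondegenerate compact rectangle $A\times B\subset\mathcal S$. Define a signed measure on $B$ by $\omega(B')=\sigma\int_{\varphi(B')}\tilde w$. Differentiating (7) in the endpoint of the first interval gives, for every $t\in A$, an equality of measures on $B$:

$$s(t,p)\,w(p)\,dp=\tilde s(t,\varphi(p))\,\omega(dp).$$

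So the measure $[s(t,p)/\tilde s(t,\varphi(p))]\,w(p)\,dp$ does not depend on $t$. By Assumption 4, $w$ does not vanish almost everywhere on any subinterval of $B$. The ratio in brackets is continuous, so it does not depend on $t$ either.

Let $\nu$ and $\tilde\nu$ assign to each rectangle the difference in differences of $\log s$ and of $\log\tilde s$. Then $\nu(A\times B)=\sigma\tilde\nu(A\times\varphi(B))$. Since $\tilde\nu$ is symmetric, the last two steps of Appendix A.1 show that $\varphi$ is a mirror of $\nu$.

The measure $\nu$ has the smooth density $(\log s)_{tp}$ on $\mathcal S$, and the identity is a mirror of it. Its regular points are dense, so $|\nu|$ is positive on nonempty open sets. The argument of Appendix A.2 therefore applies to $\nu$, and $\varphi$ is the identity on $\mathcal P_0$. ∎

### A.6 Proof of Proposition 5

Both supports equal $(0,1)^2$. So $\varphi$ is a homeomorphism of $(0,1)$, and (7) extends to all Borel sets.

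Taking $A=(0,1)$ gives $\int_Bk=\sigma\int_{\varphi(B)}\tilde k$ for all Borel $B$, and hence $\int_B|k|=\int_{\varphi(B)}|\tilde k|$. Since $\tilde k\neq0$ almost everywhere, $\varphi$ maps null sets to null sets. A bounded, continuous, monotone function with this property is absolutely continuous. A change of variables gives $k(u)=\tilde k(\varphi(u))\varphi'(u)$ almost everywhere.

Let $F(t\mid u)=\mathbb P[V\le t\mid U=u]$. By Assumption 8, Equation (7) with $A=(0,t]$ reads

$$\int_BF(t\mid u)\,k(u)\,du=\int_B\tilde F(t\mid\varphi(u))\,k(u)\,du .$$

So, for each $t$, $\tilde F(t\mid\varphi(u))=F(t\mid u)$ for almost every $u$. The trial index is uniform in both structures, which gives

$$\int_0^1F(t\mid u)\,du=t=\int_0^1\tilde F(t\mid\tilde u)\,d\tilde u=\int_0^1F(t\mid u)\,|\varphi'(u)|\,du .$$

Thus $\mathbb E[(|\varphi'(U)|-1)\mathbf 1\{V\le t\}]=0$ for all $t$, that is, $\mathbb E[|\varphi'(U)|-1\mid V]=0$. Completeness gives $|\varphi'|=1$ almost everywhere. Therefore $\varphi(u)=u$ or $\varphi(u)=1-u$. ∎

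## B Examples

**Example B.1 (The normal model is identified).** Let the normal scores $x=\Phi^{-1}(V)$ and $y=\Phi^{-1}(U)$ be jointly normal with correlation $\rho$, where $0<|\rho|<1$. Let $\mathbb E[Y_1-Y_0\mid V,U]=\alpha+\beta(x+y)$ with $(\alpha,\beta)\neq(0,0)$, and let Assumptions 1–3 hold. Then Assumptions 4 and 5 hold too.

Suppose the researcher knows which of two given instrument values has the larger $P_D$. I show that the structure is identified among all structures, normal or not, that satisfy Assumptions 1–5 and respect this ordering.

A competing structure gives an increasing mirror $\varphi$. In normal scores,

$$\delta(x,y)\propto\big(\alpha+\beta(x+y)\big)\exp\Big\{-\frac{(x+y)^2}{4(1+\rho)}-\frac{(x-y)^2}{4(1-\rho)}\Big\}.$$

Hence $(\log|\delta|)_{xy}=L(x+y)$, where

$$L(\tau)=\frac{\rho}{1-\rho^2}-\frac{\beta^2}{(\alpha+\beta\tau)^2}.$$

The sum $\varphi(y)+y$ is strictly increasing along the axis, so I can work near a point of the axis that avoids any given finite set of values of $\tau$. In particular, I can take $\delta\neq0$. By Lemma A.2(a), $\hat\delta$ is symmetric. So is $(\log|\hat\delta|)_{xy}=L(\varphi(x)+y)\varphi'(x)$.

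If $\beta=0$, then $L$ is a nonzero constant, so $\varphi'$ is constant. Comparing the coefficients of $x^2$ and $y^2$ in $\log|\hat\delta|$ gives $\varphi'=1$.

If $\beta\ne0$, let $g=(\log|L|)''/L$. This rational function tends to zero at infinity and is not identically zero, so it is not constant. Work where $L\ne0$ and $g'\neq0$. Applying the formula for $r$ to the symmetric function $L(\varphi(x)+y)\varphi'(x)$ shows that $g(\varphi(x)+y)$ is symmetric. Since $g$ is locally injective, $\varphi(x)+y=\varphi(y)+x$.

In both cases, $\varphi(x)=x+\kappa$ locally. Symmetry of $\delta(x+\kappa,y)$ requires $(x-y+\kappa)^2=(y-x+\kappa)^2$, so $\kappa=0$. Lemma A.1 completes the argument.

**Example B.2 (The rank condition cannot be dropped).** I use the frailty construction of Marshall and Olkin (1988). Let $\xi$ be standard exponential and $\psi(u)=1/u-1$. Given $(\xi,Y_0,Y_1)$, let $V$ and $U$ be independent with distribution function $e^{-\xi\psi(u)}$. Both are then uniform.

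Let the outcomes be integrable with $\mathbb E[Y_1-Y_0\mid\xi]>0$. Let $Z=(P_T,P_D)$ be independent of the latent variables and uniform on $(0,1)\times(a,b)$, with $b<1$. Assumptions 1–5 hold, and

$$\delta(t,p)=\mathbb E\big[(Y_1-Y_0)\,\xi^2e^{-\xi(\psi(t)+\psi(p))}\big]\psi'(t)\psi'(p)$$

is Archimedean.

For $0<\kappa<\psi(b)$, set $\tilde P_D=P_D/(1-\kappa P_D)$, so that $\psi(\tilde P_D)=\psi(P_D)-\kappa$. Using an independent draw, let $\tilde Y_1=Y_1$ with probability $e^{-\kappa\xi}$ and $\tilde Y_1=Y_0$ otherwise. Leave everything else unchanged. The new structure also satisfies Assumptions 1–5.

Given $(\xi,Y_0,Y_1,V,Z)$, the new observed outcome is switched from $Y_0$ to $Y_1$ with probability

$$e^{-\xi(\psi(P_D)-\kappa)}e^{-\kappa\xi}=e^{-\xi\psi(P_D)},$$

exactly as before. The structures are observationally equivalent. Differentiating $K(p)=\tilde K(p/(1-\kappa p))$ gives $\tilde\theta(z)=(1-\kappa P_D(z))^2\,\theta(z)$.

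**Example B.3 (Two-dimensional variation alone is not enough).** Take any structure that satisfies Assumptions 1–4 with $\mathcal S=(0,1)\times(a,b)$ and $a>0$. Fix $\eta\in(0,a)$ and any density $f$ on $(a,b)$.

Individuals with $U\le\eta$ are always treated. For them, replace $Y_0$ by $Y_1$, and replace $U$ by an independent draw from $f$. This does not change $(Y,T,Z)$. After the new index is normalized to be uniform, the structure satisfies Assumptions 1–4, with

$$\tilde P_D=P_D-\eta+\eta\int_a^{P_D}f,\qquad \tilde\theta(z)=\frac{\theta(z)}{1+\eta f(P_D(z))}.$$

Since $f$ is arbitrary, Assumptions 1–4 leave an infinite-dimensional family of MTE functions compatible with the data.
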